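# The Smooth 0-Divergence Converse with Optimized Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The converse of Wang, Colbeck and Renner is a supremum of a smooth 0-divergence over all input distributions. This supremum is evaluated for large block-lengths and non-vanishing error probability $\epsilon$. It is found up to $O(1)$ for discrete memoryless channels with positive transition probabilities and positive capacity. It is found up to $o(1)$ for finite binary-input symmetric channels with two incommensurable log-likelihood ratios. On the binary symmetric channel it exceeds the meta-converse by $\log(1/\epsilon)+o(1)$ when $\epsilon$ is the probability that the noise leaves a Hamming ball; for other $\epsilon$ an explicit bounded gap remains. In the two cases with error $o(1)$, the formulas also give, up to a factor $1+o(1)$, the size of the best list code with a fixed positive mean number of wrong entries.

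## I. Introduction

We study the quantity
$$B(\epsilon)=\sup_{P_X}D_0^\epsilon(P_{XY}\|P_X\times P_Y),\tag{1}$$
which Wang, Colbeck and Renner [1] used to bound the size of channel codes from both sides. We write $B_n(\epsilon)$ when the channel is used $n$ times. Alphabets are finite and logarithms are natural.

The optimization in (1) was left unevaluated in [1], even for the binary symmetric channel (BSC). It was noted there that the uniform input reproduces the meta-converse of [2]. We ask how much other inputs can add, and whether the excess has an operational meaning.

Earlier refined converses [2], [3], [4], [5] are free to choose a convenient reference distribution on the output. In (1) the reference is the true output distribution of an arbitrary input. The usual change of measure, as in [6], removes it at a cost of $\frac12\log n$. This leaves the third-order term of $B_n$ anywhere between $\frac12\log n$ and $\log n$.

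We prove that this term is $\frac12\log n$ for discrete memoryless channels (DMCs) with positive entries and positive capacity (Theorem 1). For binary-input symmetric channels with two incommensurable log-likelihood ratios, the best input improves on the uniform one by
$$\Gamma=-\mathsf E\log\Phi\big(\sqrt\kappa\,\Phi^{-1}(\epsilon)+\sqrt{1-\kappa}\,G\big)\tag{2}$$
up to $o(1)$ (Theorem 2). Here $G$ is standard normal, with distribution function $\Phi$ and density $\phi$, and $\kappa$ is the fraction of the dispersion that remains when the output is known. For the BSC the improvement is $\log(1/\epsilon)$, up to a lattice term which we bound and which vanishes at Hamming-ball error probabilities (Theorem 3).

The excess is attained by list decoding in Forney's sense [7], where only the mean list size is constrained. At $\epsilon=0$, the link between (1) and mean list size goes back to work on zero-error list capacities [8]. Forney's problem has mostly been studied through error exponents; see [7], [9]. At fixed error, Tan and Moulin [10] bounded the third-order term for lists of deterministic size, and Moulin [5] located the constant term for ordinary codes to within a few nats. Under the mean constraint, Theorem 2 and the Hamming-ball case of Theorem 3 give the constant term exactly, with a converse that holds for all codes.

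Our converses apply a little extra noise to the output. Related uses of noise appear in the converses of Liu, van Handel and Verdú [11] and in the anticoncentration theorem of Eldan and Lee [12], though we do not use their results.

Section II relates $B(\epsilon)$ to list codes. Sections III and IV contain the converse and achievability estimates, and Section V combines them. Section VI compares the result with existing bounds for the BSC.

## II. The Quantity $B(\epsilon)$

Let $W$ be the channel law and $\imath=\log\frac{W(Y|X)}{P_Y(Y)}$.

**Definition 1 (Smooth 0-Divergence [1]).** We have $D_0^\epsilon(P_{XY}\|P_X\times P_Y)=-\log\beta_\epsilon(P_X)$, where $\beta_\epsilon(P_X)$ is the minimum of $\int T\,\mathrm d(P_X\times P_Y)$ over tests $T$ with values in $[0,1]$ and $\int T\,\mathrm dP_{XY}\ge1-\epsilon$.

**Definition 2 (List Code).** An $(m,\epsilon,\ell)$-list code has $m$ equiprobable messages, a deterministic encoder, and a possibly random decoder which outputs a set of messages. The set misses the sent message with probability at most $\epsilon$ and contains on average at most $\ell$ other messages. The largest such $m$ for $n$ channel uses is $m_n^*(\epsilon,\ell)$.

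**Lemma 1 (Properties of $B$).**

1) Every $(m,\epsilon,\ell)$-list code has $m\le(1+\ell)e^{B(\epsilon)}$.

2) Let $\epsilon'<\epsilon$ and $\eta=1/(4m(\epsilon-\epsilon')^2)$. If $m\le(1-\eta)\ell e^{B(\epsilon')}$, then an $(m,\epsilon,\ell)$-list code exists.

3) For every $\gamma>0$ and every $P_X$,
$$\epsilon+\gamma\beta_\epsilon(P_X)\ge\mathsf E\min\{1,\gamma e^{-\imath}\}.\tag{3}$$
If $P_X$ is induced by an $(m,\epsilon,\ell)$-list code, then
$$\epsilon+\gamma\ell/m\ge\mathsf E\min\{1,(\gamma e^{-\imath}-\gamma/m)^+\}.\tag{4}$$

*Proof:* Let $x_j$ be the $j$th codeword and $T(j,y)$ the probability that $j$ is listed on output $y$. The mean list size is $\sum_{j,y}P_Y(y)T(j,y)\le1+\ell$. Averaging $T$ over messages with the same codeword gives a test which proves 1).

For 2), choose $P_X$ with $(m-1)\beta_{\epsilon'}(P_X)\le(1-\eta)\ell$, and let $T$ be an optimal test. As in [1], draw the codewords independently from $P_X$ and select $j$ with probability $T(x_j,y)$. List all selected messages. The miss probability of the codebook is an average of $m$ independent variables in $[0,1]$, so by Chebyshev's inequality it is at most $\epsilon$ with probability at least $1-\eta$. Given this event, the mean number of wrong entries is at most $\ell$.

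Inequality (3) follows from $(1-T)+uT\ge\min\{1,u\}$. So does (4), because the mean number of wrong entries is
$$\sum_{j,y}\big(P_Y(y)-W(y|x_j)/m\big)T(j,y),$$
and every term of this sum is nonnegative. ∎

## III. The Converse

### A. Changing the output distribution

If $S=\log\frac{W(Y|X)}{Q(Y)}$ for some distribution $Q$, the usual change of measure gives
$$\Pr(S\le a,\ \imath\ge a+K)\le e^{-K}.\tag{5}$$
For product channels we gain a factor of order $n^{-1/2}$, whatever the input.

**Lemma 2.** Let $W=\prod_iW_i$, and let $Q=\prod_iQ_i$ have full support. Put $s_i=\log\frac{W_i(y_i|x_i)}{Q_i(y_i)}$ and $S=\sum_is_i$. Let $\mathcal A$ be a set of input words and $\mathcal N$ a set of $N$ coordinates. Suppose that $|s_i|\le b$ for all $i\in\mathcal N$ and all arguments, and that
$$\sum_{i\in\mathcal N}\operatorname{Var}(s_i|X=x)\ge N/b,\qquad x\in\mathcal A.$$
Then, for every $P_X$ and all real $a$ and $K$,
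$$\Pr(X\in\mathcal A,\ S\le a,\ \imath\ge a+K)=O\big(e^{-K/2}/\sqrt N\big),$$
with a constant depending only on $b$.

*Proof:* Let $c=e^{-b}/(4b^2)$, $\delta=\log(1+c)$ and $r=P_Y/Q$. It suffices to show, for all $a$ and $\eta>0$, that
$$\Pr(X\in\mathcal A,\ a-\delta<S\le a,\ r(Y)\le\eta)=O\big(\sqrt{\eta/N}\big).\tag{6}$$
Indeed, $r(Y)=e^{S-\imath}$, so we can sum (6) over the pairs $(a-j\delta,\,e^{-K-j\delta})$, $j\ge0$.

Let $\mathsf E_i$ average over $y_i$ with respect to $Q_i$, and put $L=\frac1N\sum_{i\in\mathcal N}(\mathsf E_i-\mathrm{Id})$. Define
$$\xi=\frac1N\sum_{i\in\mathcal N}(e^{-s_i}-1),\qquad
\chi=\frac1N\sum_{i\in\mathcal N}\sum_{y'}Q_i(y')\big(e^{s_i(x_i,y')-s_i(x_i,y_i)}-1\big)^+.$$
Given $X=x\in\mathcal A$, both are averages of independent bounded variables, and $\mathsf E[\xi|x]=0$. We have $Q_i\ge e^{-b}W_i$, and $(e^u-1)^+\ge(u^+)^2/(2b)$ for $u\le2b$. The variance assumption therefore gives $\mathsf E[\chi|x]\ge2c$. Set $\Delta=|\xi|+|\chi-\mathsf E[\chi|x]|$, so that $\mathsf E[\Delta^2|x]=O(1/N)$.

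We claim that $k=\min\{e^S,e^a\}$ satisfies, for $x\in\mathcal A$,
$$Lk\le k\Delta-c\,e^S\,\mathbf 1\{a-\delta<S\le a\}.\tag{7}$$
Where $S>a$, the function $k$ is maximal and $Lk\le0$. Where $S\le a$,
$$Lk=e^S\xi-\frac1N\sum_{i\in\mathcal N}\mathsf E_i(e^S-e^a)^+.$$
If also $S>a-\delta$, then $e^a\le(1+c)e^S$, and the subtracted term is at least $e^S(\chi-c)$. This proves (7).

Now let $R(y)=\sum_{x\in\mathcal A}P_X(x)k(x,y)$, so that $R\le r$. Since $\mathbf 1\{R\le\eta\}$ is a nonincreasing function of $R$, its covariance with $R$ under each $\mathsf E_i$ is nonpositive. Hence $\mathsf E_Q[\mathbf 1\{R\le\eta\}LR]\ge0$. By (7), $c$ times the probability in (6) is at most
$$\mathsf E\big[\Delta\,ke^{-S}\,\mathbf 1\{X\in\mathcal A,\ R(Y)\le\eta\}\big].$$
By the Cauchy–Schwarz inequality and $ke^{-S}\le1$, this is at most
$$O(N^{-1/2})\sqrt{\mathsf E_Q[R\,\mathbf 1\{R\le\eta\}]}=O\big(\sqrt{\eta/N}\big).\qquad∎$$

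### B. Symmetric channels

A finite binary-input symmetric channel can be represented as follows. A state $\Theta_i$ is drawn independently for each use, from a finite set on which its law is positive. The output is $(\Theta_i,Y_i)$, where $Y_i=X_i\oplus Z_i$ and $Z_i$ is Bernoulli with parameter $p_{\Theta_i}\in[0,\frac12]$.

Call a state *active* if $0<p_\theta<\frac12$, and then put $\lambda_\theta=\log\frac{1-p_\theta}{p_\theta}$. We consider two cases.

- **(N)** There are two active states with $\lambda_\theta/\lambda_{\theta'}$ irrational.
- **(B)** There is a single state, and it is active. This is the BSC, and we write $\lambda$ for $\lambda_\theta$.

For these channels let $S=\sum_i\log\big(2P(Z_i|\Theta_i)\big)$, and let $r(y)=2^n\Pr(Y^n=y|\Theta^n)$. Then $\imath=S-\log r(Y^n)$.

Call a state word *regular* if its frequencies are within $n^{-1/4}$ of the state probabilities. In the rest of this section we condition on a regular state word. The variance $\sigma^2$ of $S$ is then of order $n$.

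A *cell* is a bounded nonempty interval $(u,u']$, required in case (B) to have length $\lambda$. For each cell $I$,
$$\sigma\Pr(S-t\in I)=|I|\,\phi\Big(\frac{t-\mathsf ES}{\sigma}\Big)+o(1),\tag{8}$$
uniformly in $t$ and in the state word. In case (B) this is the de Moivre–Laplace theorem. Stone's theorem [13] gives (8) for sums of i.i.d. nonlattice variables of finite variance. In case (N), apply it to a linear number of pairs of coordinates in the states $\theta,\theta'$, and add the remaining coordinates using the Berry–Esseen theorem.

In the next two lemmas $n$ runs through any infinite set. For each $n$ we fix a regular state word, an arbitrary input distribution and a number $t$, such that
$$(t-\mathsf ES)/\sigma\to\zeta\in\mathbb R.$$
In case (B), $t$ is a possible value of $S$.

The first lemma says that, near the threshold $t$, no input can push the harmonic mean of $r$ below $\Phi(\zeta)$, as far as the tests in (3) can detect.

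**Lemma 3.** For every $\alpha\in(0,\Phi(\zeta))$ there are positive random variables $F_n$ with $\mathsf E[1/F_n]\le1$ such that, for every cell $I$ and every $A>0$,
$$\mathsf E\big[\min\{1,Ar(Y^n)\}\,\big|\,S-t\in I\big]\ge\mathsf E\min\{1,A\alpha F_n\}-o(1).$$

*Proof:* The proof is given in the Appendix. ∎

For a constant $c>0$ and $\omega\in[0,1]$, put
$$\Lambda=\mathsf E\big[\min\{1,(ce^{t-\imath}-\omega)^+\}-\mathbf 1\{S\le t\}\big],$$
$$\Psi(y)=\int\big(\min\{1,ye^{-s}\}-\mathbf 1\{s\le0\}\big)\,\mathrm ds.$$
In case (B), $\mathrm ds$ stands for $\lambda$ times counting measure on $\lambda\mathbb Z$.

**Lemma 4.** Suppose that $\omega\to0$ and that $\Psi(y)\ge A_0-A_1/y$ for all $y>0$, where $A_1>0$. Then
$$\liminf\sigma\Lambda\ge\phi(\zeta)\Big(A_0-\frac{A_1}{c\,\Phi(\zeta)}\Big).$$
Moreover, $\sigma\Lambda$ is bounded below uniformly over all $t$, inputs and regular state words.

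*Proof:* Fix $K\ge0$, a multiple of $\lambda$ in case (B). On $\{S\le t-K\}$, the integrand of $\Lambda$ vanishes unless $\imath>t+\log(c/2)$. By Lemma 2, with $Q$ uniform and $\mathcal N$ the coordinates of one active state, this region contributes at least $-O(e^{-K/2}/\sigma)$. The region $\{S>t+K\}$ contributes a nonnegative amount. Taking $K=0$ proves the last claim.

In the remaining region, removing $\omega$ changes $\Lambda$ by $o(1/\sigma)$. Divide $(-K,0]$ and $(0,K]$ into cells. In each cell, bound $e^{t-\imath}=e^{t-S}r(Y^n)$ from below by replacing $S-t$ with the right endpoint, and apply (8) and Lemma 3. In case (N), let the mesh tend to zero after $n\to\infty$. The discretization error is at most the mesh, because $\min\{1,ye^{-s}\}$ is monotone in $s$. We obtain
$$\sigma\Lambda\ge\phi(\zeta)\,\mathsf E\Psi_K(c\alpha F_n)-O(e^{-K/2})-o(1),$$
where $\Psi_K$ is the integral defining $\Psi$, restricted to $(-K,K]$.

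The function $\Psi_K$ is nondecreasing and satisfies $\Psi_K(y)\ge\Psi(y)-ye^{-K}$. Choose $y_1$ with $\Psi(y_1)\ge A_0$. Treating $y\le y_1$ and $y>y_1$ separately gives
$$\Psi_K(y)\ge A_0-A_1/y-y_1e^{-K},\qquad y>0.$$
Use $\mathsf E[1/F_n]\le1$, and then let $K\to\infty$ and $\alpha\uparrow\Phi(\zeta)$. ∎

## IV. Achievability

For symmetric channels we take as input a random code which is slightly too large to be decoded with error $\epsilon$. The decoder is a simplified form of Forney's comparison with the best competitor [7], [9]: a very likely codeword vetoes all others. Expectations now include the state word.

**Lemma 5.** Let $n\ge2$, and let $T=T(\Theta^n,S)\in[0,1]$ satisfy $\mathsf E[1-T]\le\epsilon-n^{-3/4}$. For real $t$, put $m=\lceil e^{t+n^{1/4}}\rceil$ and $t'=\log(nm)$. Then
$$e^{-B_n(\epsilon)}\le\frac1m+\frac{\mathsf E\big[\Pr(S\le t'|\Theta^n)\ \mathsf E[e^{-S}T|\Theta^n]\big]}{1-n^{-1/4}}.\tag{9}$$

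*Proof:* Draw $m$ codewords independently and uniformly. Let $S_j$ be the value of $S$ computed as if codeword $j$ had been sent, and set $T(\cdot,-\infty)=0$. List $j$ with probability $T(\Theta^n,S_j)$, unless $S_i>t'$ for some $i\ne j$.

Given the sent word and the output, a wrong message $j$ satisfies $\mathsf E\,h(S_j)=\mathsf E[e^{-S}h(S)|\Theta^n]$ whenever $h(-\infty)=0$. The sent message is therefore vetoed with average probability at most $me^{-t'}=1/n$. By Markov's inequality, a fraction at least $1-n^{-1/4}$ of the codebooks have veto probability at most $n^{-3/4}$. These codebooks miss with probability at most $\epsilon$, since the law of $(\Theta^n,S)$ does not depend on the codebook.

A wrong message can be listed only if the sent one has $S\le t'$. Hence one of these codebooks has $\ell/m$ at most the last term of (9). Now apply Lemma 1, Part 1). ∎

## V. Asymptotic Analysis

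For a DMC, let $C$ be the capacity, $\Pi$ the set of capacity-achieving input distributions, and $Q^*$ their common output distribution. For $P\in\Pi$, let $V(P)$ be the variance of $\log\frac{W(Y|X)}{Q^*(Y)}$; it equals the mean conditional variance given $X$. Let $V_\epsilon$ be the minimum of $V(P)$ over $\Pi$ if $\epsilon<\frac12$, and the maximum otherwise.

**Theorem 1 (Third-Order Term).** For a DMC with positive entries and $C>0$, and for fixed $\epsilon\in(0,1)$,
$$B_n(\epsilon)=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+\tfrac12\log n+O(1).$$
The same expansion holds for $\log(m_n^*(\epsilon,\ell_n)/\ell_n)$ if $\inf_n\ell_n>0$.

*Proof:* Every $V(P)$ is positive, since otherwise the rows used by $P$ would equal $Q^*$ and $C$ would vanish. Write $q=\Phi^{-1}(\epsilon)$ and $t_0=nC+q\sqrt{nV_\epsilon}$.

Take an i.i.d. input attaining $V_\epsilon$, and a large constant $K$. By the Berry–Esseen theorem, the test $\{\imath>t_0-K\}$ misses with probability at most $\epsilon-1/n$. Its probability under the product of the marginals is $\mathsf E[e^{-\imath};\imath>t_0-K]=O(e^{-t_0}/\sqrt n)$. This gives the lower bound, even for $B_n(\epsilon-1/n)$.

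For the upper bound put $t=t_0+K$. By (3) with $\gamma=e^t$, it suffices to find $K$ such that, for large $n$ and all inputs,
$$\Pr(\imath\le t)\ge\epsilon+n^{-1/2}.\tag{10}$$
For a word of type $P$, let $D$ be the Euclidean distance from $P$ to $\Pi$. By [14, Theorem 1], there are $c_1,D_0>0$ with $I(P,W)\le C-c_1D^2$ whenever $D\le D_0$. We may decrease $D_0$ as needed.

For each type with $D>D_0$, define $S$ using $Q=(PW)^n$. By Chebyshev's inequality, $\Pr(S\le t-\sqrt n\,|\,x^n)\to1$ uniformly over these words. By (5), the probability that such a word is sent with $S\le t-\sqrt n$ and $\imath>t$ is at most the number of types times $e^{-\sqrt n}$.

For the other words we use a net of output distributions, following [4]. Group them into classes $\mathcal A_j$ according to the integer vector $j=\lfloor\sqrt n(PW-Q^*)\rfloor$. Let $Q_j$ be the output distribution of one type in $\mathcal A_j$, and define $S_j$ using $Q_j^n$.

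All output distributions are bounded away from zero. Thus, given $x^n\in\mathcal A_j$, the mean of $S_j$ is
$$nI(P,W)+O(1)\le nC-c_1nD^2+O(1).$$
Its variance is $nV(P^*)+O(nD+\sqrt n)$, where $P^*\in\Pi$ is nearest to $P$. This is of order $n$ when $D_0$ is small. Also $\|j\|_1=O(\sqrt nD+1)$.

Since $c_1nD^2-O(\sqrt nD+1)$ is bounded below, the Berry–Esseen theorem yields, for large $K$ and then large $n$,
$$\Pr(S_j\le t-\|j\|_1\,|\,x^n)\ge\epsilon+(c_2K-c_3)/\sqrt n,$$
where $c_2,c_3>0$ do not depend on $K$. By Lemma 2,
$$\sum_j\Pr(X^n\in\mathcal A_j,\ S_j\le t-\|j\|_1,\ \imath\ge t)=O(n^{-1/2})\sum_je^{-\|j\|_1/2}=O(n^{-1/2}),$$
again with a constant independent of $K$. This proves (10). The claim about list codes follows from Lemma 1, Parts 1) and 2), with $\epsilon'=\epsilon-1/n$. ∎

We return to symmetric channels. Let $U_n(\epsilon)$ be the divergence in (1) for the uniform input. Let $C$, $V$ and $\mu_3$ be the mean, variance and third central moment of one summand $s$ of $S$, and let $\kappa=\mathsf E[\operatorname{Var}(s|\Theta)]/V$.

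**Theorem 2 (Constant Term).** In case (N), let $\epsilon_n\to\epsilon\in(0,1)$ and $q_n=\Phi^{-1}(\epsilon_n)$, and put
$$t_n=nC+q_n\sqrt{nV}+\frac{\mu_3(q_n^2-1)}{6V},\qquad d_n=\frac{\phi(q_n)}{\sqrt{nV}}.$$
Then, with $\Gamma$ as in (2),
$$B_n(\epsilon_n)=U_n(\epsilon_n)+\Gamma+o(1)=t_n-\log d_n+\Gamma+o(1).$$
If $\sqrt n\,\ell_n\to\infty$, and in particular if $\ell_n$ is a positive constant, then
$$m_n^*(\epsilon_n,\ell_n)=(1+o(1))\,\ell_n\,e^{B_n(\epsilon_n)}.$$

*Proof:* The Edgeworth expansion for nonlattice sums [15, Sec. XVI.4] gives $\Pr(S\le t_n+u)=\epsilon_n+d_n(u+o(1))$ for bounded $u$. This yields the classical formula $U_n(\epsilon_n)=t_n-\log d_n+o(1)$ [3].

Irregular state words have probability $e^{-\Omega(\sqrt n)}$ and can be ignored. For regular ones, $\sigma^2=(1+o(1))\kappa nV$. Put $q=\Phi^{-1}(\epsilon)$. The variable $\zeta_n=(t_n-\mathsf E[S|\Theta^n])/\sigma$ converges in law to $(q-\sqrt{1-\kappa}\,G)/\sqrt\kappa$. Let $\zeta^*=\sqrt\kappa\,q+\sqrt{1-\kappa}\,G$. Multiplying Gaussian densities shows that
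$$\mathsf E\big[\sigma^{-1}\phi(\zeta_n)h(\zeta_n)\big]=d_n\big(\mathsf Eh(\zeta^*)+o(1)\big)\tag{11}$$
whenever $\phi h$ is bounded and continuous.

*Converse.* Here $\Psi(y)=1+\log y\ge2+\log y_0-y_0/y$ for every $y_0>0$. Take $t=t_n$, $c=e^\Gamma$ and $y_0=c\Phi(\zeta)$ in Lemma 4. For any sequence of inputs and any $\omega\to0$,
$$\sigma\Lambda\ge\phi(\zeta_n)\big(1+\Gamma+\log\Phi(\zeta_n)\big)-o(1).$$
This is uniform over state words with $\zeta_n$ in a compact set, because the lemma applies along every subsequence. The last claim of the lemma and the tightness of $\zeta_n$ control the other state words. By (11), the average of $\Lambda$ is at least $(1-o(1))d_n$.

With $\omega=0$ and $\gamma=ce^{t_n}$, inequality (3) now gives $\gamma\beta_{\epsilon_n}\ge(1-o(1))d_n$. This is the upper bound on $B_n$.

For a list code with $m\ge\ell_n\gamma/d_n$, we have $\omega=\gamma/m\le d_n/\ell_n\to0$. Then (4) gives $m\le(1+o(1))\ell_n\gamma/d_n$, as required.

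*Achievability.* Fix $\delta\in(0,1)$, and put
$$g_0=\log\max\{\Phi,\delta\},\qquad g=g_0-\mathsf Eg_0(\zeta^*)-\delta.$$
Use $T=\mathbf 1\{S>t_n+g(\zeta_n)\}$ on regular state words and $T=0$ on the others. By (8) and (11), $\mathsf E[1-T]=\epsilon_n-(\delta+o(1))d_n$. Thus Lemma 5 applies with $t=t_n$.

Since $t'-t_n=o(\sqrt n)$, we have $\Pr(S\le t'|\Theta^n)=\Phi(\zeta_n)+o(1)$. By (8),
$$\mathsf E[e^{-S}T|\Theta^n]=\sigma^{-1}e^{-t_n-g(\zeta_n)}\big(\phi(\zeta_n)+o(1)\big).$$
Combining (9) and (11) gives
$$e^{-B_n(\epsilon_n)}\le d_ne^{-t_n}\big(e^{\delta+\mathsf Eg_0(\zeta^*)}+o(1)\big).$$
As $\delta\downarrow0$, the exponent $\delta+\mathsf Eg_0(\zeta^*)$ tends to $-\Gamma$.

Finally, replacing $\epsilon_n$ by $\epsilon'=\epsilon_n-1/n$ changes $U_n$ by $o(1)$. Lemma 1, Part 2) then supplies the list codes, with $\eta$ exponentially small. ∎

**Theorem 3 (BSC).** In case (B), let $\epsilon_n\to\epsilon\in(0,1)$. Define the integer $k_n$ and $\vartheta_n\in[0,1)$ by
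$$\epsilon_n=\Pr(|Z^n|>k_n)-\vartheta_n\Pr(|Z^n|=k_n+1),$$
where $|\cdot|$ is Hamming weight, and let $b_n=\sum_{j\le k_n}\binom nj$. Then
$$-\log(1-\vartheta_n+\vartheta_ne^{\lambda})-o(1)\ \le\ B_n(\epsilon_n)-\log\frac{2^n}{\epsilon\,b_n}\ \le\ -2\log(1-\vartheta_n+\vartheta_ne^{\lambda/2})+o(1).$$
If $\sqrt n\,\ell_n\to\infty$, the same bounds hold with $\log(m_n^*(\epsilon_n,\ell_n)/\ell_n)$ in place of $B_n(\epsilon_n)$. In particular, if also $\vartheta_n=0$, then
$$m_n^*(\epsilon_n,\ell_n)=(1+o(1))\,\frac{\ell_n}{\epsilon}\cdot\frac{2^n}{b_n}.$$

*Proof:* By passing to subsequences we may assume $\vartheta_n\to\vartheta\in[0,1]$. Let $t$ be the value of $S$ at weight $k_n+1$, and let $d=\Pr(S=t)$. Then $\Phi(\zeta)=\epsilon$ and $\Pr(S\le t)=\epsilon_n+\vartheta_nd$. By (8) and a geometric sum of binomial coefficients,
$$d\sim\frac{\lambda\phi(\zeta)}{\sigma},\qquad 2^{-n}b_n\sim\frac{de^{-t}}{e^\lambda-1}.\tag{12}$$

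*Converse.* With $\tilde y=y/(e^\lambda-1)$, summing the series gives
$$\Psi(y)/\lambda=\min_{j\in\mathbb Z}\{\tilde ye^{j\lambda}-j\}.$$
Let $h=1/(e^{\lambda/2}-1)$. For every integer $j$,
$$\tilde ye^{j\lambda}+\frac{h^2}{4\tilde y}\ge he^{j\lambda/2}\ge h+j.$$
The second inequality holds by convexity, since it is an equality at $j=0$ and $j=1$. Hence $\Psi(y)/\lambda\ge h-h^2/(4\tilde y)$.

Choose $c$ so that $c\epsilon/(e^\lambda-1)=h^2/(2(h+\vartheta))$. Lemma 4 and (3) give, for any sequence of inputs,
$$ce^t\beta_{\epsilon_n}\ge\Lambda+\vartheta_nd\ge d\Big(\frac{h+\vartheta}2-o(1)\Big).$$
By (12), $\beta_{\epsilon_n}\ge(1-o(1))\,\epsilon\,2^{-n}b_n(1+\vartheta/h)^2$, which is the upper bound.

The asserted upper bound on $m$ is of order $\ell_n\sqrt ne^t$. Any codes exceeding it have $\omega=ce^t/m\to0$, so the same argument applies to them with (4) in place of (3).

*Achievability.* The optimal test for the uniform input accepts weights up to $k_n$, and weight $k_n+1$ with probability $\vartheta_n$. Thus
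$$e^{-U_n(\epsilon_n)}\sim2^{-n}b_n(1-\vartheta_n+\vartheta_ne^\lambda).\tag{13}$$
Accepting weight $k_n+2$ as well, with probability $O(n^{-1/4})$, lowers the miss probability by $2n^{-3/4}$. It changes $\mathsf E[e^{-S}T]$ by a factor $1+o(1)$. Since $\Pr(S\le t')\to\epsilon$, Lemma 5 gives
$$B_n(\epsilon_n)\ge B_n(\epsilon_n-1/n)\ge U_n(\epsilon_n)+\log\tfrac1\epsilon-o(1).$$
Together with (13) this is the lower bound. Lemma 1, Part 2) transfers it to list codes. ∎

## VI. Comparison with Existing Bounds for the BSC

For the BSC, $U_n$ is the meta-converse of [2]. The difference between the two bounds in Theorem 3, maximized over $\vartheta_n$, is $2\log\cosh(\lambda/4)$. For every fixed $\epsilon\in(0,1)$ we therefore have
$$\log\frac1\epsilon-o(1)\le B_n(\epsilon)-U_n(\epsilon)\le\log\frac1\epsilon+2\log\cosh\frac\lambda4+o(1).$$
The example in [1] has crossover probability $0.11$ and $\epsilon=10^{-3}$. For all sufficiently large $n$, the two converses then differ by between $9.96$ and $10.35$ bits. We have not determined the lattice term when $\vartheta_n$ stays away from $0$ and $1$.

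This difference is what a variable list size gains. Lists that never exceed size $L$ allow at most $Le^{U_n(\epsilon)}$ messages [10, Proposition 3]. By Theorem 3, lists of mean size at most $L\to\infty$ allow at least $(1-o(1))/\epsilon$ times that number.

## Appendix

This appendix proves Lemma 3. We identify laws on $\{0,1\}^n$ with their densities relative to the uniform law. Inner products and the $L^1$ norm $\|\cdot\|$ also refer to the uniform law.

The noise has density $\nu=e^S$. Let $\mu_I$ be its density given $S-t\in I$. Put $w=n^{1/8}$ and $J=(0,w]$. By (8),
$$\Pr(S-t\in J)=(1+o(1))\,w\,\phi(\zeta)/\sigma.\tag{14}$$
Let $n_\theta$ be the number of coordinates in state $\theta$. Call a noise word *typical* if its weight in each active state is within $\sqrt n\log n$ of $n_\theta p_\theta$.

Choose $\delta>0$ with $\int_\delta^{1/\delta}\phi(\zeta-v)\,\mathrm dv\ge\alpha$. All estimates below are uniform in $v\in[\delta,1/\delta]$.

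Let $\nu_v$ be the product law proportional to $\nu^{1-v/\sigma}$. It differs from $\nu$ only in the active states, where its crossover probabilities are larger. It is obtained from $\nu$ by flipping each active coordinate independently with probability
$$\rho_\theta=\frac v\sigma\cdot\frac{\lambda_\theta p_\theta(1-p_\theta)}{1-2p_\theta}+O(1/n).$$
Let $H_v$ flip these coordinates with probability $(1-\sqrt{1-2\rho_\theta})/2$ instead. Then $H_v$ is a self-adjoint Markov operator and $H_v^2\nu=\nu_v$.

*Step 1.* We show that
$$\int_\delta^{1/\delta}\phi(\zeta-v)\,H_v^2\mu_J\,\mathrm dv\le(1+o(1))\,\nu+g,\tag{15}$$
where $g\ge0$ and $\|g\|=O(1/n)$.

Let $Z\sim\nu$, and let $Z'$ be the result of applying $H_v^2$ to $Z$. By Bayes' rule,
$$H_v^2\mu_J(z)=\nu_v(z)\,\frac{\Pr(S(Z)-t\in J\,|\,Z'=z)}{\Pr(S-t\in J)}.\tag{16}$$
Atypical words have $\nu_v$-probability $e^{-\Omega(\log^2n)}$, and we put their contribution into $g$.

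Let $z$ be typical and put $v_0=(t-S(z))/\sigma$. Given $Z'=z$, the difference $S(Z)-S(z)$ is a sum of independent bounded terms. In state $\theta$, a one of $z$ contributes $\lambda_\theta$ with probability $\rho_\theta(1-p_\theta)/p_\theta+O(1/n)$. A zero contributes $-\lambda_\theta$ with probability $\rho_\theta p_\theta/(1-p_\theta)+O(1/n)$. All other contributions are zero.

Since $\sigma^2=\sum_\theta n_\theta\lambda_\theta^2p_\theta(1-p_\theta)$, summed over the active states, the conditional mean and variance of $S(Z)-t$ are
$$(v-v_0)\sigma+O(\log n)\qquad\text{and}\qquad v\tau^2+O(\log n).$$
Here $\tau^2$ is of order $\sqrt n$ and depends on neither $v$ nor $z$.

If $|v-v_0|>n^{-1/4}\log n$, Bernstein's inequality bounds the conditional probability in (16) by $e^{-\Omega(\log^2n)}$. These pairs $(v,z)$ also go into $g$.

For the remaining pairs, the Berry–Esseen theorem shows that this probability is
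$$\Pr\big((v-v_0)\sigma+\sqrt{v_0}\,\tau G\in J\big)+O(n^{-1/4}\log n).$$
Its integral over the remaining $v$ is therefore at most
$$w/\sigma+O(n^{-1/2}\log^2n)=(1+o(1))\,w/\sigma.$$
For these pairs we also have $(S(z)-\mathsf ES)/\sigma=\zeta-v+o(1)$. Since $\log\mathsf Ee^{-v(S-\mathsf ES)/\sigma}=v^2/2+o(1)$,
$$\frac{\nu_v(z)}{\nu(z)}=e^{-v(\zeta-v)-v^2/2+o(1)}=(1+o(1))\frac{\phi(\zeta)}{\phi(\zeta-v)}.$$
Together with (14) and (16), this proves (15).

*Step 2.* We show that, for every cell $I$,
$$\|H_v\mu_I-H_v\mu_J\|\to0.\tag{17}$$

Let $\mathbf k$ be the vector of noise weights in the active states. Then $S$ equals a constant minus $\sum_\theta\lambda_\theta k_\theta$. By permutation symmetry, each law in (17) is determined by the law of its weight vector.

Increasing one entry of $\mathbf k$ by one changes the law after $H_v$ by $O(n^{-1/4})$ in norm. Indeed, the resulting weight contains an independent binomial summand with variance of order $\sqrt n$, and a unit shift changes the law of that summand by $O(n^{-1/4})$.

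Fix $\eta>0$, and let $u$ be a multiple of $|I|$ with $|u|\le2w$. There is an integer vector $\mathbf j$ of length $O_\eta(w)$ for which $u'=-\sum_\theta\lambda_\theta j_\theta$ is within $\eta$ of $u$. In case (N) this follows from the irrational ratio, and in case (B) we can take $u'=u$.

Adding $\mathbf j$ to $\mathbf k$ moves $S$ by $u'$. It changes the probability of each typical weight vector by a factor $1+O_\eta(w\log n/\sqrt n)$, and atypical vectors are negligible. Hence
$$\|H_v\mu_I-H_v\mu_{I+u'}\|\le o(1)+O_\eta(wn^{-1/4})=o(1).$$
By (8), $\|\mu_{I+u'}-\mu_{I+u}\|\le O(\eta/|I|)+o(1)$. The intervals $I+u$ tile $J$, apart from end pieces of relative probability $O(1/w)$. Averaging over $u$ and letting $\eta\downarrow0$ proves (17).

*Step 3.* Only this step involves the input. Let $f_I$ and $f_J$ be the convolutions of $P_{X^n}$ with $\mu_I$ and $\mu_J$. Thus $f_I$ is the density of $Y^n$ given $S-t\in I$. Convolution commutes with $H_v$ and does not increase the norm.

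Put $F_v=H_vf_J$. Let $\mathsf E_v$ average over $v\in[\delta,1/\delta]$ with density proportional to $\phi(\zeta-v)$. Convolving (15) with the input gives
$$\alpha\,\mathsf E_vH_vF_v\le(1+o(1))\,r+\tilde g,\qquad\|\tilde g\|=O(1/n).$$
Since $Y^n$ has density $r$, the event $\tilde g(Y^n)>n^{-1/4}r(Y^n)$ has probability $O(n^{-3/4})$. By (8), its probability given $S-t\in I$ tends to zero.

Let $\varphi(x)=\min\{1,Ax\}$. Then
$$\begin{aligned}
\langle f_I,\varphi(r)\rangle
&\ge\langle f_I,\varphi(\alpha\,\mathsf E_vH_vF_v)\rangle-o(1)\\
&\ge\mathsf E_v\langle H_vf_I,\varphi(\alpha F_v)\rangle-o(1)\\
&=\mathsf E_v\langle F_v,\varphi(\alpha F_v)\rangle-o(1).
\end{aligned}$$
The second line uses the concavity of $\varphi$ and the self-adjointness of $H_v$. The third uses (17).

Finally, draw $v$ as above, draw $Y'$ with density $F_v$, and define $F_n=F_v(Y')$. This variable depends on neither $I$ nor $A$. The last line of the display equals $\mathsf E\varphi(\alpha F_n)-o(1)$, and
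$$\mathsf E[1/F_n]=\mathsf E_v\big[2^{-n}\#\{y:F_v(y)>0\}\big]\le1.$$
This proves Lemma 3. ∎
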